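# CONDITIONAL COPULAS IN RANDOM COEFFICIENT MODELS: THE MINIMAX RATE UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rates for kernel and Bernstein estimators of a conditional copula rest on smoothness in the covariate, and they deteriorate quickly with the number $p$ of covariates. We replace smoothness by the model $Y=g(X,\xi)$, where $g$ is a known semialgebraic function and $\xi\in\mathbb R^q$ is unobserved and independent of $X$. The distributions of $\xi$ and $X$ are arbitrary, provided that the conditional margins are continuous. We show that the conditional copula can be estimated, in supremum norm averaged over the covariate, at the rate $((p+q)/n)^{(p+1)/(4p+2)}(\log n)^2$. The exponent exceeds $1/4$ in every dimension. In the linear random coefficient model with a fixed number of responses, this rate is optimal up to logarithmic factors for all $p\le n$, also for the conditional Kendall's tau and Spearman's rho. The estimator minimizes a distance built from Bernstein-type smoothing of many orders. We do not give an efficient algorithm for it.

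**Keywords**

Bernstein smoothing, Conditional copula, Curse of dimensionality, Minimax rate, Random coefficients.

## 1 Introduction

Let $Y=(Y_1,\ldots,Y_d)$, $d\ge2$, be a vector of responses and let $X$ be a covariate in $\mathbb R^p$ with distribution $P_X$. Write $H_x(y)=P(Y\le y\mid X=x)$, with margins $F_{1x},\ldots,F_{dx}$. When these are continuous, exactly one copula $C_x$ satisfies

$$H_x(y)=C_x(F_{1x}(y_1),\ldots,F_{dx}(y_d))$$

(see Nelsen (2006)). It determines the conditional Kendall's tau $\tau_x$ and Spearman's rho $\rho_x$ of $(Y_1,Y_2)$. We want to estimate $C_x$ from $n$ independent copies of $(X,Y)$.

The standard estimator is the empirical copula of the observations, weighted by a kernel around $x$ (Gijbels et al (2011), Veraverbeke et al (2011)). Veraverbeke (2024) smooths it with the Bernstein weights

$$P_{m,k}(u)=\binom mk u^k(1-u)^{m-k},$$

following Sancetta and Satchell (2004) and Janssen et al (2012), and proves asymptotic normality for $d=2$, $p=1$. His conditions include two derivatives in $x$ and three in $u$, and he points out how restrictive the latter are.

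The derivatives in $x$ have their own cost: with $p$ covariates they give only the rate $n^{-2/(4+p)}$. The usual remedies keep smoothness assumptions and let the copula depend on $x$ through a single index (Fermanian and Lopez (2018)) or not at all (Nagler and Czado (2016), Portier and Segers (2018)). Minimax rates for conditional distributions under Hölder conditions also have exponents that tend to zero as $p$ grows (Schmidt-Hieber and Zamolodtchikov (2024), Tang and Yang (2025)).

In this paper we use no derivatives. We assume instead that

$$Y=g(X,\xi),\qquad \xi\text{ independent of }X,\tag{1}$$

where $g$ is a known semialgebraic function and $\xi\in\mathbb R^q$ has an unknown distribution. The basic example is the linear random coefficient model

$$Y_l=a_l+b_l\cdot X\quad(l=1,\ldots,d),\qquad \xi=(a_1,b_1,\ldots,a_d,b_d).\tag{2}$$

Here $C_x$ can be singular, can depend on all the covariates, and can change arbitrarily fast with $x$.

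Work on (2) has concentrated on recovering the distribution of the coefficients. Beran and Hall (1992) and Beran and Millar (1994) give consistent estimators, and Holzmann and Meister (2020) find optimal rates for a Hölder density when there is one covariate. That distribution need not be identified in our setting.

Put

$$\alpha_p=\frac{p+1}{4p+2}=\frac14+\frac1{8p+4}.$$

We prove that in model (2) with continuous conditional margins, for $n\ge3$ and $1\le p\le n$,

$$\frac{c}{\log n}\Big(\frac pn\Big)^{\alpha_p}\le\inf_{\widehat C}\ \sup\ E\int\sup_u|\widehat C_x(u)-C_x(u)|\,dP_X(x)\le c_d(\log n)^2\Big(\frac pn\Big)^{\alpha_p}.\tag{3}$$

The outer supremum is over the distributions of $\xi$ and $X$. The constant $c>0$ is absolute and $c_d$ depends only on $d$. So the sample size needed for a given accuracy is linear in $p$, up to logarithms. The upper bound holds with the same exponent for every semialgebraic $g$, and it extends to misspecified models. To our knowledge these rates are new even for the conditional distribution function.

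The exponent $\alpha_p$ is familiar for one real regression function in the convex hull of indicators of halfspaces, where it follows from the approximation and entropy bounds of Makovoz (1996) and Siegel and Xu (2024). The limit $1/4$ goes back to Barron (1994). Our result says that a whole multivariate conditional distribution, in supremum norm, costs no more than this up to logarithms.

We borrow several ideas:

- random sampling of a mixture, from the papers just cited;
- the minimum distance method of Yatracos (1985);
- the random partitions of Haussler and Welzl (1987);
- the use of dual shatter functions in Matoušek et al (1993);
- the separate treatment of each scale of the response, as in Tang and Yang (2025).

The new step is to work with ranks among reference curves $g(\cdot,e)$. The rank of a curve changes only where it crosses a reference curve, and the crossings divide the covariate space, whose dimension is $p$. This is why $q$ and $d$ do not enter the exponent.

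## 2 Overview

Section 3 constructs the estimator and states two lemmas. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 contains the proofs of the lemmas.

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. For a distribution $\nu$ of $\xi$ we write

$$H_x^\nu(y)=\nu\{e:g(x,e)\le y\},$$

with margins $F^\nu_{lx}$. The supremum norm is denoted by $\|\cdot\|$.

**Conditions**

(G) $X$ takes values in a semialgebraic set $\mathcal X\subset\mathbb R^p$, the set $\Xi\subset\mathbb R^q$ is semialgebraic, and $g:\mathcal X\times\Xi\to\mathbb R^d$ is a known semialgebraic function. The set $\mathcal N$ of distributions $\nu$ on $\Xi$ for which all $F^\nu_{lx}$, $x\in\mathcal X$, are continuous is not empty.

(M) There is a $\nu\in\mathcal N$ with $H_x=H_x^\nu$ for $P_X$-almost all $x$.

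By the Tarski–Seidenberg theorem, (G) gives an integer $A\ge2$ such that each of the statements

$$g_l(x,e)\le t,\qquad g_l(x,e)\le g_l(x,e')$$

is decided by the signs of at most $A$ polynomials of degree at most $A$ in its variables. In model (2) we have $\mathcal X=\mathbb R^p$, $A=2$ and $q=d(p+1)$. Outside Section 5, the constants denoted by $c$ or implied by $\lesssim$ depend only on $d$ and $A$.

**Remark 1**
Condition (G) covers polynomials, splines with random knots, factor models, max-linear models, and ReLU networks of a given architecture with random weights. Unknown fixed parameters can be included as degenerate coordinates of $\xi$. No densities or moments are required.

We use two known results.

(W) If $s\ge k$, then $s$ polynomials of degree at most $A$ in $k$ real variables have at most $(22As/k)^k$ sign vectors in $\{-,0,+\}^s$ (Warren (1968), Goldberg and Jerrum (1995)). Hence they have at most $(22As)^k$ sign vectors for any $s\ge1$.

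(V) Let $Q_N$ be the empirical measure of a sample of size $N$ from $Q$. Suppose that a class of sets picks out at most $S$ subsets from any $2N$ points. Then, with probability at least $1-8S\exp(-t)$, all sets $B$ in the class satisfy

$$|Q_N(B)-Q(B)|\le2\sqrt{Q(B)t/N}+4t/N.$$

This follows from the relative deviation inequalities of Vapnik and Chervonenkis; see Theorem 5.1 in Boucheron et al (2005).

Finally, let $H$ have continuous margins $F=(F_1,\ldots,F_d)$ and copula $C$. Let $H'$ be any distribution function, with margins $F'$, and let $C'$ be any copula of $H'$. Then

$$|C'(F(y))-C(F(y))|\le|C'(F(y))-C'(F'(y))|+|H'(y)-H(y)|.$$

Since copulas are Lipschitz, it follows that

$$\|C'-C\|\le(d+1)\|H'-H\|.\tag{4}$$

The values of Kendall's tau at $C$ and $C'$ differ by at most $8\|C'-C\|$, and those of Spearman's rho by at most $12\|C'-C\|$.

## 3 A minimum distance estimator of the conditional copula

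Let $v=p+q\le n$ and define

$$r_n=(v/n)^{\alpha_p},\qquad k=\lceil(n/v)^{p/(2p+1)}\rceil.$$

Let $J$ be the largest integer with $2^{-J}\ge r_n$. For the levels $j=0,\ldots,J$ put

$$\delta_j=2^{-j},\qquad m_j=4^j,\qquad K_j=2^jk,\qquad\theta_j=2^jr_n.$$

These definitions give $\theta_j\le1$, $\delta_j\ge1/n$ and

$$kv/n\le2r_n^2,\qquad k^{-1-1/p}\le r_n^2,\qquad k^{-1}\le r_n,\qquad m_j\le K_j\le n.\tag{5}$$

The estimator compares the data with a candidate $\nu$ through a family of test functions. A test of level $j$ is built in three stages.

*Smoothed indicators.* Choose reference points $e_1,\ldots,e_{m_j}\in\Xi$. With $\kappa(t)=\min(1,\max(0,1-t))$, put for $0\le i\le j$

$$R_{il}(x,t)=\frac1{m_i}\sum_{a=1}^{m_i}I(g_l(x,e_a)\le t),\qquad f_{il}(x,t,u_l)=\kappa\Big(\frac{R_{il}(x,t)-u_l}{\delta_i}\Big),$$

and put $f_{-1,l}=0$. If the reference points are drawn from $\nu$, then $m_iR_{il}(x,t)$ is binomial. The mean of $f_{il}$ is then a Bernstein polynomial of order $m_i$ in $F^\nu_{lx}(t)$.

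For $u$ in the grid $\mathcal U=\{0,1/n,\ldots,1\}^d$, let

$$D_j(x,y,u)=\prod_{l=1}^df_{jl}(x,y_l,u_l)-\prod_{l=1}^df_{j-1,l}(x,y_l,u_l),$$

$$\overline D_j(x,y,u)=\sum_{l=1}^d|f_{jl}(x,y_l,u_l)-f_{j-1,l}(x,y_l,u_l)|.$$

Then $|D_j|\le\min(1,\overline D_j)$ and $\overline D_j\le d$.

*Cells.* Put $A_1=22dA^2$ and $s_j=p\lfloor K_j^{1/p}/A_1\rfloor$. Choose $s_j$ pairs $(c_a,c_a')\in\Xi^2$. Two points of $\mathcal X$ are in the same cell if all the statements $g_l(\cdot,c_a)\le g_l(\cdot,c_a')$ have the same truth values at both. By (W) there are at most $K_j$ cells. Also $s_j\le K_j$, because $pt\le t^p$ for $t\ge2$.

Choose points $z_1,\ldots,z_{K_j}\in\mathcal X$. Let $b(x)$ be the first index $b$ such that $z_b$ is in the cell of $x$, with $b(x)=1$ if there is none.

*Sign and location.* Choose $\sigma(x)\in\{-1,0,1\}$ and $u(x)\in\mathcal U$ in one of two ways.

(a) Let $(\sigma(x),u(x))$ be any function of $b(x)$.

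(b) Choose $e_a^+,e_a^-\in\Xi$ for $a=1,\ldots,K_j$, and put

$$W(x,u)=\frac1{K_j}\sum_{a=1}^{K_j}\{D_j(x,g(x,e_a^+),u)-D_j(x,g(x,e_a^-),u)\}.$$

Let $u(x)$ be the first maximizer of $|W(x,u)-W(z_{b(x)},u)|$ in a fixed ordering of $\mathcal U$. Let $\sigma(x)$ be the sign of $W(x,u(x))-W(z_{b(x)},u(x))$.

Every such set of choices defines a *test of level $j$* and its envelope:

$$\psi(x,y)=\sigma(x)D_j(x,y,u(x)),\qquad\overline\psi(x,y)=\overline D_j(x,y,u(x)).$$

We write $\psi^\nu(x)=\int\psi(x,y)\,dH^\nu_x(y)$, and similarly $\overline\psi{}^\nu$.

As a function of $y$, each product in $D_j$ is a mixture of indicators of lower orthants. Each summand of $\overline D_j$ is a function of one coordinate with variation at most 2. So for any distribution functions $H'$ and $H''$,

$$\Big|\int\psi(x,\cdot)\,d(H'-H'')\Big|\le2\|H'-H''\|,\qquad\Big|\int\overline\psi(x,\cdot)\,d(H'-H'')\Big|\le2d\|H'-H''\|.\tag{6}$$

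Let $P$ be the distribution of $(X,Y)$ and $P_n$ the empirical measure. Our criterion is

$$T_n(\nu)=\max_{0\le j\le J}\ \sup_{\psi\text{ of level }j}\Big\{|P_n\psi-P_n\psi^\nu|-\theta_jP_n\overline\psi{}^\nu\Big\}.$$

To obtain a measurable estimator we minimize over discrete distributions. Apply (W) and (V) to the sets $\{e:g(x,e)\le y\}$. This gives an $N$, depending only on $n$ and $g$, such that for every $\nu\in\mathcal N$ some empirical distribution $\nu'$ of $N$ points satisfies

$$\sup_{x\in\mathcal X}\|H_x^{\nu'}-H_x^\nu\|\le1/(2n).\tag{7}$$

Let $\mathcal N_n$ be the set of empirical distributions $\nu'$ of $N$ points for which all jumps of all $F^{\nu'}_{lx}$ are at most $1/n$. It contains the distributions $\nu'$ in (7).

On $\mathcal N_n$ the criterion takes finitely many values and is a semialgebraic function of the $N$ points and the data. It therefore has a semialgebraic, hence measurable, minimizer $\widehat\nu$ (van den Dries (1998), Chapter 6). We define

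$$\widehat H_x=H_x^{\widehat\nu},$$

and let $\widehat C_x$ be the copula of $\widehat H_x$ obtained by multilinear interpolation.

The first lemma controls the random error of the tests. The second shows that the tests detect any difference between two candidates that is larger than our rate.

**Lemma 1**
Assume (G). With probability at least $1-1/n$, the following hold for all $j\le J$, all tests of level $j$ and all distributions $\nu$ on $\Xi$:

(i) $|(P_n-P)\psi|\le\frac14\theta_jP\overline\psi+cr_n\log n$;

(ii) $|(P_n-P)\psi^\nu|$ and $|(P_n-P)\overline\psi{}^\nu|$ are at most $\frac14\theta_jP\overline\psi{}^\nu+cr_n\log n$.

**Lemma 2**
Assume (G). Let $\nu$ and $\nu'$ be distributions on $\Xi$ such that all jumps of all $F^\nu_{lx}$ and $F^{\nu'}_{lx}$ are at most $1/n$, and put $\mu=(\nu+\nu')/2$. Suppose that, for some $B\ge0$, all $j\le J$ and all tests of level $j$,

$$|P\psi^\nu-P\psi^{\nu'}|\le4\theta_jP\overline\psi{}^\mu+B.\tag{8}$$

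Then

$$\int\|H^\nu_x-H^{\nu'}_x\|\,dP_X(x)\lesssim(B+r_n\log n)\log n.$$

## 4 Rate of convergence

The upper bound does not require the model to be correct.

**Theorem 1**
Assume (G) and $n\ge p+q$. For any distribution of $(X,Y)$ on $\mathcal X\times\mathbb R^d$,

$$E\int\|\widehat H_x-H_x\|\,dP_X(x)\le c(\log n)^2\Big(\frac{p+q}n\Big)^{\alpha_p}+c\log n\,\inf_{\nu\in\mathcal N}\int\|H_x-H_x^\nu\|\,dP_X(x),$$

where $c$ depends only on $d$ and $A$. Under (M) the last term is zero.

If the margins of $H_x$ are continuous, the same bound holds with $\|\widehat H_x-H_x\|$ replaced by $\|\widehat C_x-C_x\|$, $|\widehat\tau_x-\tau_x|$ or $|\widehat\rho_x-\rho_x|$, where $\widehat\tau_x$ and $\widehat\rho_x$ are computed from $\widehat C_x$.

**Proof**

Fix $\nu\in\mathcal N$ and put

$$\beta=\int\|H_x-H_x^\nu\|\,dP_X(x),\qquad B_0=\beta+r_n\log n.$$

By (6), every test satisfies

$$|P\psi-P\psi^\nu|\le2\beta,\qquad P\overline\psi\le P\overline\psi{}^\nu+2d\beta.\tag{9}$$

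We work on the event of Lemma 1. For a test of level $j$, the lemma and (9) give

$$|P_n\psi-P_n\psi^\nu|\le\tfrac12\theta_jP\overline\psi{}^\nu+cB_0,\qquad P_n\overline\psi{}^\nu\ge\tfrac34P\overline\psi{}^\nu-cB_0.$$

Hence $T_n(\nu)\lesssim B_0$. By (6) and (7), some member of $\mathcal N_n$ has criterion at most $T_n(\nu)+(d+1)/n$. Therefore $T_n(\widehat\nu)\lesssim B_0$.

Using Lemma 1 and (9) again, we find

$$\begin{aligned}
|P\psi^\nu-P\psi^{\widehat\nu}|&\le2\beta+|(P-P_n)\psi|+|P_n\psi-P_n\psi^{\widehat\nu}|+|(P_n-P)\psi^{\widehat\nu}|\\
&\le cB_0+\tfrac14\theta_jP\overline\psi{}^\nu+\theta_jP_n\overline\psi{}^{\widehat\nu}+\tfrac14\theta_jP\overline\psi{}^{\widehat\nu}\\
&\le cB_0+2\theta_j\big(P\overline\psi{}^\nu+P\overline\psi{}^{\widehat\nu}\big).
\end{aligned}$$

This is (8) with $\nu'=\widehat\nu$ and $B=cB_0$. Lemma 2 and the triangle inequality give

$$\int\|\widehat H_x-H_x\|\,dP_X(x)\lesssim B_0\log n.$$

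The complement of the event adds at most $1/n$ to the expectation. Taking the infimum over $\nu$ proves the first statement. The others follow from (4) and the sentence after it. ∎

**Remark 2**
The kernel and Bernstein estimators of Section 1, with tuning parameters that do not depend on the responses, use each response only through its ranks in the sample. No estimator of this kind is uniformly consistent in model (2).

To see this, let $X$ be uniform on $[0,1]^p$ with first coordinate $X^{(1)}$, and take

$$Y_1=LX^{(1)}+V,\qquad Y_2=LX^{(1)}\pm V,$$

where $V$ and any further responses are independent uniform variables. As $L\to\infty$, the ranks of $Y_1$ and $Y_2$ equal those of $X^{(1)}$ with probability tending to one, for either sign. The two conditional copulas differ by $1/2$ at $(\frac12,\frac12,1,\ldots,1)$. So the maximal risk is at least $1/4$ for every $n$. Our estimator avoids this by ranking each response among reference curves evaluated at its own covariate value.

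## 5 Lower bound

**Theorem 2**
Consider the linear model (2) under (M), with $d\ge2$, $n\ge3$ and $1\le p\le n$. Let $\Theta_x$ be any one of $C_x$, $H_x$, $\tau_x$ and $\rho_x$. For an estimator $\widehat\Theta$, put

$$\mathcal R=E\int\|\widehat\Theta_x-\Theta_x\|\,dP_X(x).$$

(i) There are an absolute constant $c>0$ and a distribution $P_X$, depending on $n$ and $p$, such that every estimator satisfies

$$\sup_{\nu\in\mathcal N}\mathcal R\ge c(\log n)^{-1}(p/n)^{\alpha_p}.$$

(ii) If $X$ is uniform on $[0,1]^p$, every estimator satisfies

$$\sup_{\nu\in\mathcal N}\mathcal R\ge c(p)\,n^{-\alpha_p},$$

where $c(p)>0$ depends only on $p$.

In model (2) we have $p+q\le(2d+1)p$, and the upper bound in (3) is trivial when $n<p+q$. Theorems 1 and 2 therefore prove (3).

**Proof**

Constants in this proof are absolute unless stated otherwise.

*Step 1: reduction to binary regression.* Call $f$ representable if

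$$f(x)=E\,\mathrm{sgn}(a+b\cdot x)$$

for a random vector $(a,b)$ with $P(a+b\cdot x=0)=0$, both for $P_X$-almost all $x$. These are regression functions of the binary choice model with random coefficients (Gautier and Kitamura (2013)).

Let $V$ be uniform on $(-1,1)$ and let $Z,Z',Y_3,\ldots,Y_d$ be uniform on $(0,1)$. Take these variables, $(a,b)$ and $X$ independent. For $L>0$ put

$$Y_1=\mathrm{sgn}(V)\exp(-LZ)\,(a+Z'/L+b\cdot X),\qquad Y_2=V.$$

This is a linear model whose margins are continuous at every $x$. Define $Y'$ by replacing $Y_1$ with

$$Y_1'=\mathrm{sgn}(V)\exp(-LZ)\,\zeta,\qquad\zeta=\mathrm{sgn}(a+b\cdot X).$$

Given all the variables other than $Z$, $\log|Y_1|$ is uniform on $(-L,0)$ shifted by $\log|a+Z'/L+b\cdot X|$. As $L\to\infty$, this shift almost surely converges to a finite limit, and the sign of $a+Z'/L+b\cdot X$ converges to $\zeta$. So the total variation distance between the conditional laws of $Y$ and $Y'$ tends to zero for almost all $x$. The same holds for the laws of the two samples of size $n$.

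The conditional copula of $(Y_1',Y_2')$ has density

$$1+f(x)\,\mathrm{sgn}(u_1-\tfrac12)\,\mathrm{sgn}(u_2-\tfrac12).$$

For $Y'$ we therefore have

$$C_x(\tfrac12,\tfrac12,1,\ldots,1)=H_x(0,0,1,\ldots,1)=\frac{1+f(x)}4,\qquad\tau_x=\frac{f(x)}2,\qquad\rho_x=\frac{3f(x)}4.$$

By (4), these are the limits of the same quantities for $Y$. Moreover, $Y'$ can be simulated from $\zeta$ without knowing $f$, and estimates of these quantities can be truncated to $[-1,1]$.

Let $L\to\infty$. It follows that $\sup_\nu\mathcal R$ is at least one quarter of the minimax $L^1(P_X)$ risk for estimating $f$ from $n$ copies of $(X,\zeta)$, over any finite family of representable functions.

*Step 2: a family of representable functions.* Let $p'\ge1$ be an integer and $n'\ge1$ a real number, both to be chosen later. Put

$$K=\lceil n'^{\,p'/(2p'+1)}\rceil,\qquad M=\lceil K^{1/p'}\rceil,\qquad\lambda^2=8\log(20p').$$

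Fix a set $\Gamma\subset\{1,\ldots,M\}^{p'}$ of $K$ points.

Let $w$ be an infinitely differentiable probability density on $\mathbb R$ supported in $[1,2]$, and let $\varphi(t)=\int\cos(\omega t)w(\omega)\,d\omega$. This is a Schwartz function. For $b\sim N(0,\lambda^2I_{p'})$ put

$$\Phi(z)=E\varphi(b\cdot z)=\int\exp(-\omega^2\lambda^2|z|^2/2)\,w(\omega)\,d\omega.$$

Then $\exp(-2\lambda^2|z|^2)\le\Phi(z)\le\exp(-\lambda^2|z|^2/2)$. The upper bound is a product over the coordinates. Hence the sum of $\Phi(x-\gamma)$ over all $\gamma\in\mathbb Z^{p'}$ except one nearest to $x$ is at most

$$\{1+4\exp(-\lambda^2/8)\}^{p'}-1<1/4.$$

For $\sigma\in\{-1,1\}^\Gamma$ let $\Psi_\sigma(x)=\sum_{\gamma\in\Gamma}\sigma_\gamma\Phi(x-\gamma)$. Since $\exp(-2/9)>3/4$, we obtain

$$\sum_{\gamma\in\mathbb Z^{p'}}\Phi(x-\gamma)\le\frac54,\qquad\sigma_\gamma\Psi_\sigma(x)\ge\frac12\quad\text{if }\gamma\in\Gamma,\ |x-\gamma|\le\frac1{3\lambda}.\tag{10}$$

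Put $h_b(t)=\sum_\gamma\sigma_\gamma\varphi(t-b\cdot\gamma)$. Then

$$\Psi_\sigma(x)=Eh_b(b\cdot x)=\tfrac12E\int\mathrm{sgn}(b\cdot x-t)\,h_b'(t)\,dt.$$

This is a signed mixture of total variation $V_\sigma=\frac12E\int|h_b'(t)|\,dt$. If $\varepsilon V_\sigma\le1$, then $\varepsilon\Psi_\sigma$ is representable. Indeed, we absorb the sign of $h_b'(t)$ into the coefficients and divide the remaining mass equally between the constant functions $1$ and $-1$.

Now let $\sigma$ be uniformly distributed, and put $R=1+M\|b\|_1$, so that $|b\cdot\gamma|\le R$. The Cauchy–Schwarz inequality with weight $1+t^2/R^2$ gives

$$E_\sigma\int|h_b'(t)|\,dt\le(\pi R)^{1/2}\Big\{\sum_\gamma\int\Big(1+\frac{t^2}{R^2}\Big)\varphi'(t-b\cdot\gamma)^2\,dt\Big\}^{1/2}\lesssim(RK)^{1/2}.$$

Averaging over $b$, we get

$$E_\sigma V_\sigma\lesssim(p'\lambda MK)^{1/2}\lesssim(p'\lambda)^{1/2}n'^{\,\alpha_{p'}}.$$

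Choose

$$\varepsilon=c_1(p'\lambda)^{-1/2}n'^{\,-\alpha_{p'}}\tag{11}$$

with $c_1$ so small that $\varepsilon E_\sigma V_\sigma\le1/8$, $\varepsilon\le2/5$ and $\varepsilon^2n'/K\le1/14$. Call $\sigma$ admissible if $\varepsilon V_\sigma\le1$. By Markov's inequality, at least $7/8$ of the sign vectors are admissible.

*Step 3: testing the signs.* We use three designs.

- In the first, $p'=p$, $n'=n$, $X$ is uniform on $\Gamma$, and $f=\varepsilon\Psi_\sigma$.
- The second is the same, except that $X$ is uniform on $[\frac12,M+\frac12]^p$.
- In the third, there are $G$ disjoint blocks of $p'+1$ coordinates, and $n'=n/G$. One block is chosen uniformly. In that block $X$ equals $(1,\gamma)$ with $\gamma$ uniform on $\Gamma$, and its other coordinates are zero. Each block has its own sign vector $\sigma$, and there $f=\varepsilon\Psi_\sigma(\gamma)$.

In the third design $f$ is representable if all $G$ sign vectors are admissible, because the coefficients of different blocks can be chosen independently. We regard the first two designs as having one block.

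By (10), $|f|\le1/2$ for all signs, admissible or not. Also by (10), $\sum_\gamma\Phi(\gamma)^2$ and $\int\Phi^2$ are at most $5/4$. So in each design, the laws of two binary samples that differ in one sign have Kullback–Leibler divergence at most

$$\frac43\,(2\varepsilon)^2\,\frac54\,\frac{n'}K\le\frac12.$$

By Pinsker's inequality, if the signs of a block are uniformly distributed, any rule guesses each of them wrongly with probability at least $1/4$. This is Assouad's argument (see Tsybakov (2009)). Conditioning the signs of that block on admissibility lowers this probability by at most $1/8$. Thus, if the blocks have independent and uniformly distributed admissible sign vectors, the expected fraction of wrong guesses is at least $1/8$.

Given an estimator $\widehat f$, guess $\sigma_\gamma$ by the sign of $\int\widehat f\,dP_X$ over the ball in (10), within the relevant block. A wrong guess contributes at least $\varepsilon/2$ times the probability of the ball to $\int|\widehat f-f|\,dP_X$. The balls are disjoint and have equal probabilities. So the minimax risk for $f$ is at least $\varepsilon/16$ times their total probability. That probability is one in the first and third designs. In the second it is bounded below by a positive constant depending only on $p$.

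*Step 4: conclusion.* The second design proves (ii), after an affine change of the covariate.

For (i) with $p\le\lceil\log n\rceil$, use the first design. Since $\alpha_p\le1/3$, (11) gives

$$\varepsilon\gtrsim p^{-5/6}\lambda^{-1/2}(p/n)^{\alpha_p}\gtrsim(\log n)^{-1}(p/n)^{\alpha_p}.$$

For larger $p$, use the third design with $p'=\lceil\log n\rceil$ and $G=\lfloor p/(p'+1)\rfloor$. Then $1\le n'\le n$, so $n'^{\,1/(8p'+4)}$ is bounded. Therefore

$$\varepsilon\gtrsim(p'\lambda)^{-1/2}(G/n)^{1/4}\gtrsim(\log n)^{-1}(p/n)^{1/4}\ge(\log n)^{-1}(p/n)^{\alpha_p}.$$

This proves (i). ∎

**Remark 3**
Theorem 2 applies to every model (1) that contains the linear one. For example, for polynomials of any fixed positive degree in $p$ covariates with random coefficients, the minimax exponent is $\alpha_p$ whatever the degree.

The exact power of $\log n$ is left open. The distributions in Step 1 spread over many orders of magnitude, so faster rates under bounds on the densities are not excluded. Our results concern the error averaged over the covariate, and they give no limit distribution at a fixed $x$.

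## 6 Proofs of the lemmas

**Proof of Lemma 1**

Fix $j$. Let $\mathcal F_j$ consist of the functions

$$\psi(x,y),\qquad\psi(x,g(x,e_0)),\qquad\overline\psi(x,g(x,e_0)),$$

for all tests of level $j$ and all $e_0\in\Xi$. We count their restrictions to $2n$ given points $(x_i,y_i)$.

Such a function involves at most $m_j+2s_j+2K_j+1\le6K_j$ points of $\Xi$ and $K_j$ points $z_b$. These make up at most $6K_jv$ real variables. A test of type (a) also involves one of at most $\{3(n+1)^d\}^{K_j}$ functions of $b$.

Given that function, the restriction is determined by the truth values of

$$g_l(x_i,e)\le y_{il},\qquad g_l(x_i,e)\le g_l(x_i,e'),\qquad g_l(z_b,e)\le g_l(z_b,e'),$$

where $e$ and $e'$ run through the chosen points of $\Xi$. Since $K_j\le n$, these statements are decided by at most $cn^3$ polynomials of degree at most $A$. By (W) there are at most $n^{cK_jv}$ restrictions. A bound of the same form holds for the traces of the sets $\{f>s\}$ and $\{f<-s\}$, where $f\in\mathcal F_j$ and $s>0$.

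Apply (V), with $t$ a sufficiently large multiple of $K_jv\log n$, and take a union bound over $j$. With probability at least $1-1/n$, all these sets $B$ satisfy

$$|P_n(B)-P(B)|\le\tfrac14\theta_jP(B)+\frac{8t}{\theta_jn}\le\tfrac14\theta_jP(B)+cr_n\log n.$$

The last step uses $K_jv/(\theta_jn)=kv/(nr_n)\le2r_n$. Integration over $s\in(0,d)$ gives

$$|(P_n-P)f|\le\tfrac14\theta_jP|f|+cr_n\log n\qquad(f\in\mathcal F_j).$$

Since $|\psi|\le\overline\psi$, this proves (i). Integration over $e_0$ with respect to $\nu$ proves (ii). ∎

**Proof of Lemma 2**

We construct tests at random. The distributions $\nu$ and $\nu'$ are fixed. Expectations refer to the random construction and to a variable $X\sim P_X$ independent of it.

*Step 1: decomposition into levels.* Draw $e_1,\ldots,e_{m_J}$ independently from $\mu$, and use the first $m_j$ of them as reference points at level $j$. Put

$$\Delta_j(x,u)=\int D_j(x,g(x,e),u)\,(\nu-\nu')(de),\qquad\omega_j(x)=\max_l\|R_{jl}(x,\cdot)-F^\mu_{lx}\|.$$

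We regard $\Delta_j(x)$ as a vector indexed by $\mathcal U$, with the maximum norm. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\omega_j(x)\lesssim m_j^{-1/2}=\delta_j$ for every $x$.

By the definition of $\kappa$,

$$f_{jl}(x,t,u_l)=I(F^\mu_{lx}(t)\le u_l)\quad\text{if }|F^\mu_{lx}(t)-u_l|>\delta_j+\omega_j(x).\tag{12}$$

The jumps of $F^\mu_{lx}$ are at most $1/n\le\delta_j$. Hence

$$\mu\{e:|F^\mu_{lx}(g_l(x,e))-u_l|\le\delta_j+\omega_j(x)\}\le3\delta_j+2\omega_j(x).\tag{13}$$

Given $x$ and $y$, choose $u\in\mathcal U$ with $|u_l-F^\mu_{lx}(y_l)|\le1/n$ for all $l$. Under the condition in (12), the indicator there equals $I(t\le y_l)$. Since $\sum_{j\le J}D_j=\prod_lf_{Jl}$ and $\nu+\nu'=2\mu$, it follows from (13) that

$$\|H^\nu_x-H^{\nu'}_x\|\le\sum_{j=0}^J\|\Delta_j(x)\|+c\{\delta_J+\omega_J(x)\}.$$

We have $\delta_J<2r_n$ and $J+1\lesssim\log n$. It therefore suffices to prove, for each $j$, that

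$$E\|\Delta_j(X)\|\lesssim B+r_n\log n.\tag{14}$$

For $j\ge1$, (12) and (13) also show that every test of level $j$ with these reference points satisfies

$$\overline\psi{}^\mu(x)\lesssim\delta_j+\omega_j(x)+\omega_{j-1}(x).$$

For $j=0$ we have $\overline\psi{}^\mu\le d\delta_0$. Now $\theta_j\delta_j=r_n$, and

$$P\psi^\nu-P\psi^{\nu'}=\int\sigma(x)\Delta_j(x,u(x))\,dP_X(x).$$

Thus (8) implies that, however the remaining ingredients of the test are chosen,

$$E\{\sigma(X)\Delta_j(X,u(X))\}\lesssim B+r_n.\tag{15}$$

From now on we fix $j$ and write $K=K_j$, $s=s_j$ and $\Delta=\Delta_j$.

*Step 2: few curves cross within a cell.* For $x,x'\in\mathcal X$, let $B_{x,x'}$ be the set of pairs $(e,e')$ such that, for some $l$, the statement $g_l(\cdot,e)\le g_l(\cdot,e')$ has different truth values at $x$ and $x'$. Put

$$\chi(x,x')=(\mu\otimes\mu)(B_{x,x'}).$$

Draw the $s$ pairs that define the cells independently from $\mu\otimes\mu$, and independently of the reference points. In each cell of positive probability, draw one point from $P_X$ conditioned on that cell. Use these points as $z_1,\ldots,z_K$, with repetitions if necessary, and put $X'=z_{b(X)}$.

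Given the partition and the cell of $X$, the points $X$ and $X'$ are independent and identically distributed. In particular, $(X,X')$ is exchangeable. We claim that

$$E\chi(X,X')\lesssim K^{-1/p}\log n.\tag{16}$$

If $s=0$, then $K^{1/p}<A_1$ and the claim is trivial. Otherwise $s\ge p$ and $s\ge pK^{1/p}/(2A_1)$. By (W), the sets $B_{x,x'}$ pick out at most

$$(2A_1s/p)^{2p}\le4^pK^2$$

subsets from any $2s$ pairs.

If $x$ and $x'$ share a cell, none of the $s$ sampled pairs lies in $B_{x,x'}$. By (V), with probability at least $1-8\cdot4^pK^2\exp(-t)$, we have $\chi(x,x')\le11t/s$ for all such $x$ and $x'$. Integration over $t$ gives $E\chi(X,X')\lesssim(p+\log K)/s$, which proves (16).

*Step 3: approximation of the increments within a cell.* Draw $e_1^+,\ldots,e_K^+$ from $\nu$ and $e_1^-,\ldots,e_K^-$ from $\nu'$, independently of each other and of everything else. Given the reference points, $W(x,u)$ has mean $\Delta(x,u)$. Put

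$$\eta=\max_{u\in\mathcal U}\big|W(X,u)-W(X',u)-\Delta(X,u)+\Delta(X',u)\big|.$$

The function $\kappa$ is Lipschitz with constant one. So, for every $u$,

$$|D_j(X,g(X,e),u)-D_j(X',g(X',e),u)|\le\min\{2,\ \Lambda(e)/\delta_j\},$$

where

$$\Lambda(e)=\sum_{i=\max(j-1,0)}^j\ \sum_{l=1}^d|R_{il}(X,g_l(X,e))-R_{il}(X',g_l(X',e))|.$$

Each summand is at most the fraction of indices $a\le m_i$ with $(e_a,e)\in B_{X,X'}$. The reference points are independent of $(X,X')$, and hence

$$E\int\Lambda\,d\mu\le2d\,E\chi(X,X').$$

Condition on $X$, $X'$ and the reference points. For each $u$, the expression inside the absolute value in $\eta$ is an average of $K$ independent, centred and bounded variables. Their variances are at most $c\delta_j^{-1}\int\Lambda\,d\mu$.

We apply Bernstein's inequality and the associated maximal inequality over the $(n+1)^d$ values of $u$ (van der Vaart and Wellner (1996), Lemmas 2.2.9 and 2.2.10). Together with Jensen's inequality and (16), this gives

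$$E\eta\lesssim\Big(\frac{E\chi(X,X')\log n}{\delta_jK}\Big)^{1/2}+\frac{\log n}K\lesssim\Big(\frac{K^{-1/p}}{\delta_jK}\Big)^{1/2}\log n+\frac{\log n}K.$$

Since $\delta_jK=k$ and $K\ge k$, it follows from (5) that

$$E\eta\lesssim r_n\log n.\tag{17}$$

*Step 4: the two tests.* Let $\overline\Delta(x)$ be the $P_X$-average of $\Delta$ over the cell of $x$. Take the test of type (a) that chooses, in each cell, a location and a sign attaining $\|\overline\Delta\|$. Then (15) gives

$$E\|\overline\Delta(X)\|\lesssim B+r_n.\tag{18}$$

Next take the test of type (b). Given the sampled points of $\Xi$, its location $u$ and sign $\sigma$ at $X$ are functions of $(X,X')$. Interchanging $X$ and $X'$ leaves $u$ unchanged and reverses $\sigma$. By exchangeability,

$$\begin{aligned}
2E\{\sigma\Delta(X,u)\}&=E\big[\sigma\{\Delta(X,u)-\Delta(X',u)\}\big]\\
&\ge E\|W(X,\cdot)-W(X',\cdot)\|-E\eta\\
&\ge E\|\Delta(X)-\Delta(X')\|-2E\eta.
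\end{aligned}$$

With (15) and (17) we obtain

$$E\|\Delta(X)-\Delta(X')\|\lesssim B+r_n\log n.\tag{19}$$

Finally, $\overline\Delta(X)$ is the conditional mean of $\Delta(X')$ given $X$ and the sampled points of $\Xi$. By Jensen's inequality,

$$E\|\Delta(X)\|\le E\|\overline\Delta(X)\|+E\|\Delta(X)-\Delta(X')\|.$$

Now (18) and (19) give (14), and the lemma is proved. ∎
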